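# ON THE NUMBER OF OBSERVATIONS PER CELL IN YAMAZOE'S RANDOM OBSERVATION PROCESS

Claude

*Autonomous unpublished manuscript*

## Summary

Yamazoe [1] seeks the maximum of a regression function by sampling from a random density, built from averages of $k(m)$ observations in dyadic intervals of length $2^{-m}$. His proof makes all these averages accurate at once, and so requires $k(m)$ to grow exponentially. We ask how slowly it may grow.

For regular sequences $k$, weights in a stated range, and errors dominated by an integrable variable $Z$, the answer is the condition
$$\sum_m k(m)\,\mathrm P\{Z\ge k(m)\}<\infty .$$
It is necessary and sufficient for the following to hold in every such model with a bounded measurable regression function. Almost surely, along times of density one, both the true and the estimated value at the sampled point tend to the essential supremum. Thus the slowest possible choice, $k(m)=m+1$, works when $\mathrm EZ^2<\infty$. If the errors have a common law, bounded below, whose tail violates the condition by a large enough power of a logarithm, then any interval can capture the process for ever.

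We also bound the cumulative loss almost surely, when $\mathrm EZ^p<\infty$, $1<p\le2$, and the process is tuned to $p$ and to the smoothness at the maximum. The process uses ordinary sample means. Yet the exponent is the one that Lu, Wang, Hu and Zhang [2] obtain for the expected loss with robust estimators.

Later methods share features of the process. Similar exponential weights are used for finitely many alternatives in [3] and [4], adaptive refinement in [5], and local averages of single observations in [6]. Our results cover a range in which the local averages are not even bounded.

## 1. Notation and assumptions

A *cell of level* $m\ge0$ is an interval $[(i-1)2^{-m},i2^{-m})\subset[0,1)$. Its two halves are its children, and $B^m(x)$ is the cell of level $m$ containing $x$. Fix integers $1=k(0)<k(1)<\cdots$, and put $k_B=k(m)$ for a cell $B$ of level $m$. The *mass* of a family of cells is the sum of their $k_B$.

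An observation at $x$ has law $F_x$, measurable in $x$, with mean $M(x)$. A *design* is any rule, possibly randomized, that chooses $x_{n+1}$ from the past $\mathscr F_n$. Given the past and $x_{n+1}$, the response $y_{n+1}$ has law $F_{x_{n+1}}$. Put $z_n=y_n-M(x_n)$.

Let $J_B$ consist of the first $k_B$ indices $j$ with $x_j\in B$, or of all such indices if there are fewer. The cell $B$ is *full* at time $n$ if at least $k_B$ of $x_1,\dots,x_n$ lie in it. For a full cell put
$$Y_B=\frac1{k_B}\sum_{j\in J_B}y_j,\qquad \xi_B=\frac1{k_B}\sum_{j\in J_B}z_j .$$
The full cells form a finite tree $\mathscr T_n$, whose mass we denote by $W_n$. Let $B_n(x)$ be the smallest full cell containing $x$, and put
$$N_n(x)=k_{B_n(x)},\quad M_n(x)=Y_{B_n(x)},\quad M_n'(x)=\xi_{B_n(x)},\quad \mu_n=\max_xM_n(x).$$
*Yamazoe's process* is the design in which $x_1$ is uniform and $x_{n+1}$ has conditional density
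$$\beta_n'(x)=A_n^{-1}h(N_n(x))\exp\{-N_n(x)[\mu_n-M_n(x)]^b\}.$$
Here $h>0$, $b>0$, and $A_n$ is the normalizing constant.

The letters $c,C$ denote positive constants, and $C_\omega$ denotes an a.s. finite random variable that does not depend on $n,m,x$. They may change from line to line. Put $K(t)=\sum_{m:\,k(m)\le t}k(m)$. **The following three assumptions hold throughout.**

(1) $M$ is bounded, and $F_x\{y:|y-M(x)|>t\}\le \mathrm P\{Z>t\}$ for all $x,t$, where $Z\ge0$ and $0<\mathrm EZ<\infty$.

(2) $k(m+1)/k(m)$ has a finite limit, and $K(2t)\le DK(t)$ for some $D$ and all $t\ge1$.

(3) The weights $w(m)=2^{-m}h(k(m))$ satisfy $c\le w(m)\le Ck(m)$.

Both examples in [1] satisfy (2) and (3), and $h(k(m))=2^m$ always satisfies (3). The lower bound in (3) is assumed in [1]. The upper bound replaces the assumption $\sum1/h(n)=\infty$ made there, which together with the lower bound would exclude polynomial $k$.

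The condition to be studied is
$$\mathrm EK(Z)=\sum_mk(m)\,\mathrm P\{Z\ge k(m)\}<\infty.\tag{4}$$
For $k(m)\sim cm^\gamma$ it means $\mathrm EZ^{1+1/\gamma}<\infty$, and for geometric $k$ it means $\mathrm EZ<\infty$. Conditions of this kind are classical for the complete convergence of a single sequence of sample means [7], [8].

We say that $u_n\to u$ *in density* if $\#[j\le n:|u_j-u|>\varepsilon]=o(n)$ for every $\varepsilon>0$.

Step $n$ is *charged* to the cell $B_n(x_{n+1})$. The point $x_{n+1}$ then falls in a child of that cell which is not yet full. With $\Lambda=\sup k(m+1)/k(m)$, it follows that

(5) at most $2k(m+1)\le2\Lambda k(m)$ steps are ever charged to a cell of level $m$.

As observed in [1], Yamazoe's process has a further property:

(6) $\beta_n'$ is constant on every cell that is not full. Hence each $x_j$, $j\in J_B$, is conditionally uniform on $B$.

## 2. On $M_n'(x_{n+1})$ under an arbitrary design

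LEMMA 1. *For each $m$ let $\Gamma_{m1},\Gamma_{m2},\dots$ be events such that, for every $l$, any $l$ of them have joint probability at most $q_m^l$. Suppose that $q_m>0$ and $\sum\sqrt{q_m}<\infty$. Then a.s., for all large $m$ and all $n$, at most $n\sqrt{q_m}$ of $\Gamma_{m1},\dots,\Gamma_{mn}$ occur.*

PROOF. If the assertion fails at $m$, then for some $l\ge1$ at least $l$ of the first $\lfloor l/\sqrt{q_m}\rfloor$ events occur. Since $\binom nl\le(en/l)^l$, this has probability at most $\sum_{l\ge1}(e\sqrt{q_m})^l$. These bounds are summable over large $m$. ∎

THEOREM 1. *Suppose that (4) holds. For every design and every $\varepsilon>0$,*
$$\sum_{B\in\mathscr T_n}k_B\,1\{|\xi_B|>\varepsilon\}=o(n)\quad\text{a.s.}\tag{7}$$
*Consequently $M_n'(x_{n+1})\to0$ in density a.s.*

Note. This takes the place of Lemma 1 of [1], whose hypothesis carries a factor $2^m$ for the number of cells. The design may deliberately pursue inaccurate cells. Bhattacharjee, So and Dasgupta [9] show that an adaptive design can defeat the $k_n$-nearest neighbour rule by exploiting the noise, and they recover consistency for smoothed designs. Theorem 1 needs no restriction on the design. By Theorem 2(b) below, (4) cannot be weakened.

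PROOF OF THEOREM 1. By the conditional quantile transformation, we may suppose that $|z_j|\le Z_j$, where the $Z_j$ are independent copies of $Z$.

Fix $r\ge1$ with $2^r>D$, and put $v_m=\mathrm E\min(Z,k(m))^2/k(m)$. We first show that
$$\sum_mv_m^r<\infty.\tag{8}$$
Let $a_{im}=2^{-i-1}k(m)\mathrm P\{Z\ge2^{-i-1}k(m)\}$. Splitting the range of $Z$ dyadically gives $v_m\le\sum_{i\ge0}2^{1-i}a_{im}$. Moreover $a_{im}\le\mathrm EZ$ and $\sum_ma_{im}\le\mathrm EK(2^{i+1}Z)\le CD^i$. The $\ell^r$-norm of $(a_{im})_m$ is therefore at most $CD^{i/r}$, and Minkowski's inequality gives (8).

We may take $\varepsilon\le1$. Put $\delta=\varepsilon/(8r)$. The cells in (7) are of two kinds.

i) *Cells for which $|z_j|>\delta k_B$ for some $j\in J_B$.* Those of level at least $m_0$ have mass at most
$$\sum_{j\le n}\sum_{m\ge m_0}k(m)1\{Z_j>\delta k(m)\}=n\sum_{m\ge m_0}k(m)\mathrm P\{Z>\delta k(m)\}+o(n),$$
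by the strong law of large numbers. The last series converges by (2) and (4).

ii) *The remaining cells.* Fix a large level $m$, and write $k=k(m)$ and $u=\delta k$. Let $\tilde z_j$ be $z_j$ clipped to $[-u,u]$. Say that $B$ *starts* when the running sum of $|\tilde z_j|$ over $J_B$ first reaches $\varepsilon k/4$. By time $n$, the number of cells of this level that have started is at most
$$\frac4{\varepsilon k}\sum_{j\le n}Z_j\le \frac{C_\omega n}k .$$
At the start the running sum is at most $\varepsilon k/2$. Thus a cell of the second kind has started, and the sum $S$ of the $\tilde z_j$ over the later indices of $J_B$ satisfies $|S|>\varepsilon k/2$. Let $\Gamma^\pm_{mi}$ be the event that an $i$th cell of level $m$ starts, becomes full, and has $\pm S>\varepsilon k/2$.

Condition on the past and on $x_j$. The mean of $\tilde z_j$ has modulus at most $\mathrm E(Z;Z>u)\le\varepsilon/4$, and its second moment is at most $kv_m$. For $s>0$ and $|t|\le1$ we have $e^{st}\le1+st+e^st^2$. Therefore
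$$\log\mathrm E\big(e^{\pm s\tilde z_j/u}\mid\mathscr F_{j-1},x_j\big)\le\frac{2rs+e^sv_m\delta^{-2}}k .$$
Prescribe a sign and $l$ values of $i$. Whether $j$ contributes to one of the corresponding sums $S$ is known before $z_j$ is drawn. There are at most $lk$ such indices, and each contributes to only one sum. Since $s\varepsilon k/(2u)=4rs$, the maximal inequality for the exponential supermartingale bounds the joint probability of the $l$ events by
$$\exp\{l(-2rs+e^sv_m\delta^{-2})\}.$$
With $e^s=1/v_m$ this is $q_m^l$, where $q_m=e^{1/\delta^2}v_m^{2r}$.

By (8) and Lemma 1, a.s. for all large $m$ and all $n$, the cells of the second kind and of level $m$ have mass at most $C_\omega n\sqrt{q_m}$.

The levels below $m_0$ have bounded mass. Letting first $n$ and then $m_0$ tend to infinity proves (7). The last assertion follows from (5). ∎

The same estimate applies to a single fixed cell $B$ of large level $m$. It gives
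$$\mathrm P\{B\text{ becomes full},\ |\xi_B|>\varepsilon\}\le k(m)\mathrm P\{Z>\delta k(m)\}+2q_m,\tag{9}$$
and the right side is summable in $m$.

## 3. Estimation of the maximum

From now on the design is Yamazoe's process. Put
$$M^*=\operatorname{ess\,sup}M,\qquad\Delta=M^*-M,\qquad R_n=\sum_{j\le n}\Delta(x_j).$$
A given null set is a.s. never visited, so we may suppose that $\Delta\ge0$. Let $\Delta_B$ be the average of $\Delta$ over $B$.

We use Lévy's extension of the Borel–Cantelli lemma in the following form [10]. If $X_j$ are adapted, nonnegative and uniformly bounded, then a.s. the series $\sum X_j$ and $\sum\mathrm E(X_j\mid\mathscr F_{j-1})$ either both converge or both diverge with partial sums whose ratio tends to one.

The next two lemmas do not assume (4).

LEMMA 2. *Let $f_0,f_1,\dots$ be uniformly bounded measurable functions, and let $\varepsilon>0$. Call a full cell $B$ of level $m$ atypical if the mean of $f_m(x_j)$ over $J_B$ differs by more than $\varepsilon$ from the average of $f_m$ over $B$. Then a.s. the atypical cells in $\mathscr T_n$ have mass $o(n)$.*

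*Moreover, if $U_n=\#\big[\bigcup_{B\in\mathscr T_n}J_B\big]$, then a.s. for all large $n$,*
$$W_n\le4n,\qquad U_n\ge n/(8\Lambda).\tag{10}$$

PROOF. Number the cells of level $m$ in the order of their first visits. At each step reveal the cell of level $m$ containing $x_j$ before $x_j$ itself. By (6) and Hoeffding's martingale inequality, Lemma 1 applies to the deviations of either sign, with $q_m=e^{-ck(m)}$. At most $n$ cells of each level have been visited by time $n$. So for large $m_0$ the atypical cells of levels $m\ge m_0$ have mass at most $2n\sum_{m\ge m_0}k(m)\sqrt{q_m}$. This proves the first assertion.

Now let $f_m$ be the indicator of the left halves of the cells of level $m$, and take $\varepsilon=1/6$. If $B'$ is a full child of a cell $B$ that is not atypical, then
$$\#[J_{B'}\setminus J_B]\ge k_{B'}-\tfrac23k_B\ge\tfrac13k_{B'}.$$
An index $j\in J_B$ belongs to $J_{B''}$ for every smaller cell $B''$ containing $x_j$. The sets $J_{B'}\setminus J_B$ are therefore disjoint. The children of atypical cells have mass $o(n)$, so
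$$n\ge U_n\ge W_n/3-o(n).$$
Finally $n-1\le2\Lambda W_n$ by (5). These inequalities give (10). ∎

The value $\mu_n$ is taken on a whole child of some full cell. Hence (3) gives
$$c\le A_n\le\int_0^1h(N_n(x))\,dx\le CW_n\le C_\omega n.\tag{11}$$
Let $m_n$ be the largest $m$ with $2^mk(m)\le n$. Then $m_n\asymp\log n$. By (5), for every integer $L\ge0$,

(12) at most $2^{1-L}n$ steps are charged to levels below $m_n-L$.

LEMMA 3. *The following statements hold a.s.*

(a) *There is a constant $G$ such that $\mu_n-M_n(x_{n+1})\le G$ on a set of $n$ of density one. If $k(m)/m\to\infty$, every $G>0$ will do.*

(b) *For all $x$ and $m$,*
$$\sum_{j:\,N_j(x)=k(m)}A_j^{-1}\exp\{-k(m)[\mu_j-M_j(x)]^b\}\le C_\omega\frac{k(m)}{w(m)}.\tag{13}$$

(c) *For all $n$, $R_n\le3\tilde R_n+C_\omega$, where $\tilde R_n=\sum_{1\le j<n}\Delta_{B_j(x_{j+1})}$.*

PROOF. (a) By (12), the steps $n$ charged to levels below $m_n/2$ have density zero. By (11), the conditional probability that step $n$ is charged to another level and has $\mu_n-M_n(x_{n+1})>G$ is at most
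$$C_\omega n\exp\{-k(\lceil m_n/2\rceil)G^b\}.$$
Since $k(m)>m$, this is summable for large $G$. It is summable for every $G>0$ if $k(m)/m\to\infty$. Apply Lévy's lemma.

(b) For a cell $B$, let $V_B$ be the sum of $\mathrm P\{x_{j+1}\in B\mid\mathscr F_j\}$ over the times $j$ at which $B$ is not full. These times produce at most $k_B$ visits to $B$. For an indicator $X$ of conditional mean $\pi$, the variable $e^{\pi/2-X}$ has conditional mean at most one. Hence $\mathrm Ee^{V_B/2}\le e^{k_B}$. So $V_B$ is a.s. finite and $\mathrm P\{V_B>4k_B\}\le e^{-k_B}$.

Since $\sum2^me^{-k(m)}<\infty$, we get $V_B\le C_\omega k_B$ for all $B$. For $B=B^{m+1}(x)$, the left side of (13) is at most $2V_B/w(m)$.

(c) The set $\{x:B_j(x)=B\}$ is empty, or half of $B$, or all of $B$, and $\beta_j'$ is constant on it. Thus
$$\mathrm E(\Delta(x_{j+1})\mid\mathscr F_j)\le2\,\mathrm E(\Delta_{B_j(x_{j+1})}\mid\mathscr F_j).$$
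Apply Lévy's lemma to both sides. ∎

THEOREM 2. (a) *If (4) holds, then a.s.*
$$M(x_{n+1})\to M^*\quad\text{and}\quad M_n(x_{n+1})\to M^*\quad\text{in density}.\tag{14}$$
*If also $k(m)/m\to\infty$, then $\mu_n\to M^*$ in density a.s.*

(b) *If (4) fails, there is a centred error law, the same at every $x$ and dominated by $Z$, with the following property. For every bounded $M$ and every real $s$, the set $\{n:M_n(x_{n+1})>s\}$ has upper density one a.s.*

PROOF OF (a). We may take $M^*=0$.

i) *The estimate at the sampled point is accurate.* Theorem 1, Lemma 2 with $f_m=M$, and (5) give
$$M_n(x_{n+1})+\Delta_{B_n(x_{n+1})}\to0\quad\text{in density}.\tag{15}$$
By Lemma 3(a), $\mu_n\le G+1$ on a set of density one.

ii) *Every cell becomes full.* Otherwise some cell never becomes full although its parent does. By (11), its conditional probability of a visit is at least $1/(C_\omega n)$ for all large $n$ in the set just found. These probabilities have an infinite sum. By Lévy's lemma the cell is visited infinitely often, a contradiction.

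iii) *A set of positive measure keeps a high estimate.* Fix $x$. By (9), (6), Hoeffding's inequality and the Borel–Cantelli lemma, $Y_{B^m(x)}+\Delta_{B^m(x)}\to0$ a.s. Fubini's theorem, Lebesgue's differentiation theorem and ii) now show that a.s. $M_n(x)\to M(x)$ for almost every $x$. Given $\eta>0$, there are therefore a random set $H$ of positive measure and a random $n_0$ such that
$$\mu_j\ge M_j(x)\ge-\eta\qquad(x\in H,\ j\ge n_0).$$

iv) *The steps with $M_j(x_{j+1})<-2\eta$ have density zero.* If $k(m)/m\to\infty$, this follows from iii) and Lemma 3(a) with $G=\eta$.

Otherwise the limit in (2) is one. Take an integer $L$ with $2^{1-L}<|H|$, and put $k^\pm=k(m_n\pm L)$. Then $k^+/k^-\to1$ and $k^-\ge c\log n$ for large $n$.

At time $n$ at most $n/k^+$ cells of level $m_n+L$ are full, and they cover a length of at most $2^{1-L}$. So some $x\in H$ has $N_j(x)<k^+$ for all $j\le n$. Summing (13) over the levels for this $x$ gives
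$$\sum_{j=n_0}^nA_j^{-1}\exp\{-k^+(\mu_j+\eta)^b\}\le C_\omega(k^+)^2.\tag{16}$$

Let $\pi_{jn}$ be the conditional probability, given $\mathscr F_j$, that $M_j(x_{j+1})<-2\eta$ and $N_j(x_{j+1})\ge k^-$. For $n_0\le j\le n$, (11) gives
$$\pi_{jn}\le C_\omega nA_j^{-1}\exp\{-k^-(\mu_j+2\eta)^b\}.$$
If $\mu_j$ exceeds a sufficiently large constant $G'$, this is at most $C_\omega/n$. On $[-\eta,G']$ the function $(\mu+2\eta)^b-(\mu+\eta)^b$ has a positive minimum. Hence, for large $n$ and all $\mu$ in that interval,
$$k^-(\mu+2\eta)^b\ge k^+(\mu+\eta)^b+ck^+ .$$
Together with (16) this yields
$$\sum_{j\le n}\pi_{jn}\le n_0+C_\omega+C_\omega n(k^+)^2e^{-ck^+}=o(n).$$

By Hoeffding's martingale inequality, the number of these events that occur differs from $\sum_{j\le n}\pi_{jn}$ by $O(n^{2/3})$ a.s., for each integer $L$. By (12), the upper density in question is at most $2^{1-L}$. Let $L\to\infty$.

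v) Since $\eta$ is arbitrary and $\Delta_B\ge0$, iv) and (15) show that both terms in (15) tend to zero in density. Thus $\tilde R_n=o(n)$, and $R_n=o(n)$ by Lemma 3(c). This proves (14). The assertion about $\mu_n$ follows from Lemma 3(a).

PROOF OF (b). Suppose first that the errors have any common centred law, that of $\zeta$, which is bounded below.

Call an index *used* at time $n$ if it lies in $J_B$ for some $B\in\mathscr T_n$. Which indices are used is determined by $x_1,\dots,x_n$, and $\beta_n'$ does not depend on the errors of the others. We may therefore postpone drawing each error until its first use. The errors, in order of use, are then independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$.

Let $\nu_n$ be the largest $k(m)$ with $K(k(m))\le4n$. The cell $B_n(x)$ and its ancestors have mass $K(N_n(x))$, so (10) gives $N_n(x)\le\nu_n$ for large $n$. A used index $j$ belongs to $J_{B_n(x_j)}$, and all responses are bounded below. By (10), a.s. for large $n$,
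$$\mu_n\ge\frac1{\nu_n}\max_{i\le n/(8\Lambda)}\zeta_i-C.\tag{17}$$

Now choose $t_0$ with $\mathrm E(Z;Z>t_0)\le\mathrm E(Z;Z\le t_0)$. Put $\zeta=Z$ on $\{Z>t_0\}$ and $\zeta=-\vartheta Z$ elsewhere, with $\vartheta\in[0,1]$ chosen to make $\mathrm E\zeta=0$. Then $\zeta\ge-t_0$ and $|\zeta|\le Z$.

By (2) and the failure of (4), $\mathrm EK(\zeta/t)=\infty$ for every $t\ge1$. Hence a.s. $K(\zeta_i/t)>4ti$ for infinitely many $i$. For such $i$ and $8\Lambda i\le n\le ti$ we have $\zeta_i>t\nu_n$. By (17), the set $\{n:\mu_n\ge t-C\}$ has upper density at least $1-8\Lambda/t$. Let $t\to\infty$ and apply Lemma 3(a). ∎

Part (b) concerns the estimated values. With a slightly heavier tail the sampled points go wrong as well. Diluting one large error then takes so many observations that a still larger error appears among them.

THEOREM 3. *Let the errors have a common centred law, that of $\zeta$, which is bounded below. Suppose that, for some $\kappa>1+b^{-1}\log_2D$ and all large $t$,*
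$$K(t)\,\mathrm P\{\zeta>t\}\ge(\log t)^\kappa .$$
*Then, for every bounded $M$, $\mu_n\to\infty$ a.s., and every cell $I$ satisfies*
$$\mathrm P\{x_n\in I\text{ for all }n\}>0 .$$

PROOF. Choose $s>1/b$ with $\kappa-s\log_2D>1$, and put $t_n=\nu_n(\log n)^s$. Since $\nu_n^2\ge K(\nu_n)\ge cn$, we have $\log t_n\ge c\log n$. By (2), $K(t_n)\le Cn(\log n)^{s\log_2D}$. It follows that $n\mathrm P\{\zeta>t_n\}/\log n\to\infty$. The Borel–Cantelli lemma and (17) give
$$\mu_n\ge(\log n)^s-C\quad\text{for all large }n,\text{ a.s.}\tag{18}$$

Let $\mathrm Q$ be the law of the design in which each sampling density of Yamazoe's process is conditioned on $I$. Lemma 2 used (6) only at large levels. Therefore (10), (17) and (18) also hold under $\mathrm Q$.

Under $\mathrm Q$, the cell $B_n(x)$ for $x\notin I$ is one of the finitely many ancestors of $I$. Since $A_n\ge c$, for large $n$ we have
$$\int_{I^c}\beta_n'\,dx\le C\exp\{-[(\log n)^s-C_\omega]^b\},$$
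which is summable. Consequently
$$\mathrm P\{x_n\in I\text{ for all }n\}=|I|\;\mathrm E_{\mathrm Q}\prod_{n\ge1}\int_I\beta_n'\,dx>0.\qquad∎$$

## 4. On the cumulative loss

The conditions on $M$ in the next theorem are of the kind introduced by Auer, Ortner and Szepesvári [11]. The number $d$ plays the part of the zooming dimension of [5].

THEOREM 4. *Let $1<p\le2$, $\mathrm EZ^p<\infty$ and $b=p/(p-1)$. Suppose that there are $x_0\in[0,1)$, $a>0$ and $0\le d\le1/a$ such that, for all $x$ and all $\varepsilon>0$,*
$$\Delta(x)\le C|x-x_0|^a,\qquad|\{\Delta\le\varepsilon\}|\le C\varepsilon^{1/a-d}.\tag{19}$$
*If $k(m)\asymp2^{abm}$ and $w(m)\asymp k(m)^\theta$ with $0\le\theta<1$, then there is a constant $g$ such that*
$$R_n=O\big(n^{1-1/(b+d)}(\log n)^g\big)\quad\text{a.s.}$$

PROOF. Take $M^*=0$. Condition (4) holds, so every cell becomes full.

i) *The cells containing $x_0$.* We show that for some constant $C_1$, a.s. for all large $m$,
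$$k(m)\,|Y_{B^m(x_0)}|^b\le C_1\log m.\tag{20}$$
Write $k=k(m)$ and $u=k^{1/p}$, so that $u/k=k^{-1/b}$. On $B^m(x_0)$ we have $|M|\le Ck^{-1/b}$. By (6), the $k$ errors of this cell are independent, centred and dominated by $Z$. Since $k(m)$ is geometric,
$$\sum_mk\,\mathrm E\min(Z/u,1)^t\le C\,\mathrm EZ^p\qquad\text{for each fixed }t>p.$$
In particular, clipping the errors to $[-u,u]$ a.s. changes nothing for large $m$. The clipped sum has mean $O(u)$ and variance $O(u^2)$.

If $p<2$, Chebyshev's inequality and the case $t=2$ show that the clipped sum is a.s. $O(u)$, with a nonrandom constant for large $m$.

If $p=2$, we use the Fuk–Nagaev inequality [12]: for independent centred $X_i$,
$$\mathrm P\Big\{\Big|\sum X_i\Big|>s\Big\}\le Cs^{-3}\sum\mathrm E|X_i|^3+2\exp\Big(-cs^2\Big/\sum\mathrm EX_i^2\Big),$$
with absolute constants. Take $s$ to be a large multiple of $u\sqrt{\log m}$. By the case $t=3$, the bounds are summable in $m$. This proves (20).

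ii) *The times at which $\mu_j$ is too low.* Put
$$\ell=(\log n)^{(C_1+4)/(1-\theta)},\qquad\varepsilon_m=\ell\,k(m)^{-1/b}.$$
Only $O(\log n)$ levels occur up to time $n$. We claim that a.s., for large $n$ and all $m$ with $\varepsilon_m\le\sup\Delta$,
$$w(m)\sum_{j<n}A_j^{-1}1\{\mu_j<-\varepsilon_m\}\le k(m)(\log n)^{-3}.\tag{21}$$
Consider a time $j$ that contributes to this sum, and let $N_j(x_0)=k(i)$. Both $\varepsilon_m$ and $\mu_j-M_j(x_0)$ are at most $|Y_{B^i(x_0)}|$.

The finitely many $i$ for which (20) fails contribute at most $C_\omega$ to the sum, by (13). For any other $i$, (20) gives
$$k(i)\le C_1k(m)\ell^{-b}\log i\le k(m)/\ell,$$
and (13) bounds the contribution of $i$ by $C_\omega i^{C_1}k(i)^{1-\theta}$. Also $k(m)\ge c\ell^b\ge\ell$. The sum in (21) is therefore at most
$$C_\omega(\log n)^{C_1}(k(m)/\ell)^{1-\theta}=C_\omega k(m)^{1-\theta}(\log n)^{-4}.$$
This proves (21).

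iii) *Comparison of the loss with itself.* Let $n$ run through the powers of two. Put
$$\rho=n^{1-1/(b+d)}\ell^{2+1/a},\qquad\sigma=\min(n,\inf\{j:R_j\ge\rho\}),$$
and let $n_B=\#[j\in J_B:j\le\sigma]$. By (6), for large $n$ and each level $m$,
$$\sum_{B\text{ of level }m}\Delta_B\,\mathrm En_B\le\mathrm ER_\sigma\le2\rho.\tag{22}$$
We divide the steps $j<\sigma$ into four classes, according to the charged cell $B$ and its level $m$, and bound their contributions to $\tilde R_\sigma$.

*Class 1: $\Delta_B\le3\varepsilon_m$.* At least half of such a cell lies in $\{\Delta\le6\varepsilon_m\}$. By (19), level $m$ has at most $C2^m\varepsilon_m^{1/a-d}$ such cells. By (5), they contribute at most $C\ell^{1+1/a}k(m)^{1+(d-1)/b}$. Sum this over the levels with $k(m)\le n^{b/(b+d)}$. All deeper levels together contribute at most $3\ell n^{1-1/(b+d)}$. The total is $o(\rho)$.

*Class 2: other steps with $|Y_B+\Delta_B|>\varepsilon_m$.* By (6),
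$$S_B=\sum_{j\in J_B,\ j\le\sigma}(y_j+\Delta_B)$$
is a sum of martingale differences. The von Bahr–Esseen inequality [13] states that $\mathrm E|\sum X_j|^p\le2\sum\mathrm E|X_j|^p$ for such sums. It gives $\mathrm E|S_B|^p\le C\,\mathrm En_B$. Since $(k(m)\varepsilon_m)^p=k(m)\ell^p$,
$$\mathrm P\{B\in\mathscr T_\sigma,\ |Y_B+\Delta_B|>\varepsilon_m\}\le\frac{C\,\mathrm En_B}{k(m)\ell^p}.$$
By (5) and (22), the expected contribution is at most $C\rho\,\ell^{-p}\log n$.

*Class 3: other steps with $\mu_j\ge-\varepsilon_m$.* Here $Y_B<-2\varepsilon_m$, so $k(m)(\mu_j-Y_B)^b\ge\ell^b$. By (11), such a step has conditional probability at most $CW_je^{-\ell^b}$. Each level has mass at most $n$, so $W_j\le Cn\log n$. The expected contribution tends to zero.

*Class 4: all remaining steps.* Here $\mu_j<-\varepsilon_m$ and $\varepsilon_m\le\sup\Delta$. Retain step $j$ only if the inequality (21) holds for the partial sum up to and including $j$. For each $m$ this is an $\mathscr F_j$-measurable condition. By ii), a.s. every step is retained when $n$ is large.

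The conditional probability that step $j$ is charged to $B$ is at most $w(m)A_j^{-1}1\{B\in\mathscr T_j\}$. So the expected number of retained steps charged to $B$ is at most
$$k(m)(\log n)^{-3}\,\mathrm P\{B\in\mathscr T_\sigma\}\le(\log n)^{-3}\,\mathrm En_B .$$
By (22), the retained steps have expected contribution at most $C\rho(\log n)^{-2}$.

After division by $\rho$, the last three expectations are summable over the powers of two. Hence $\tilde R_\sigma=o(\rho)$ a.s. By Lemma 3(c), eventually $R_\sigma<\rho$, so that $\sigma=n$ and $R_n<\rho$. Since $R_n$ is nondecreasing, the bound extends to all $n$. ∎

Remark 1. Suppose that (4) holds and, as in [1], that $\sup_{x\notin E}M(x)<M^*$ for every neighbourhood $E$ of a point $x_0$. Theorem 2 then gives, a.s., $x_n\to x_0$ and $\int_E\beta_n'\,dx\to1$ in density. In particular, the median of $x_1,\dots,x_n$ converges to $x_0$ a.s. in the ordinary sense.

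For $k(m)\sim cm^\gamma$, Theorems 2 and 3 show that $1+1/\gamma$ is the critical order of moment for this conclusion too. A dominating variable with a moment of that order suffices, and no lower order does.

2. The conclusions in [1] are ordinary limits. In (14) the exceptional times cannot be removed. Take polynomial $k$ and a common error law, bounded below, with a Pareto tail light enough for (4). Every cell becomes full, and the largest of the $2^mk(m)$ errors used at level $m$, divided by $k(m)$, tends to infinity in probability. Thus $\sup_BY_B=\infty$ a.s. Every cell is charged at least once, so
$$\limsup\mu_n=\limsup M_n(x_{n+1})=\infty\quad\text{a.s.},$$
although (14) holds.

3. Take a Lipschitz function $M$ attaining its maximum, $\mathrm EZ^2<\infty$, $b=2$, $k(m)=4^m$, and Yamazoe's own choice $h(n)=n$. Theorem 4 gives the exponent $2/3$. With only second moments and $k(m)\asymp2^{bm}$, the hypothesis of Lemma 1 of [1] would require $b>3$, for which the exponent in Theorem 4 exceeds $3/4$.

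4. For Lipschitz functions, Kleinberg, Slivkins and Upfal [5] treat unbounded errors under a third moment, with a larger exponent. Following the approach of [14], Lu et al. [2] replace sample means by truncated means and medians of means. They obtain the exponent $1-1/(b+d)$ and show that it cannot be improved for the expected loss.

Theorem 4 reaches this exponent with sample means and with smoothness at one point only. The process needs $p$ and $a$, but not $d$, the horizon, the size of the moment, or the constants in (19). Our bound is almost sure, and we claim no corresponding bound on $\mathrm ER_n$. The two kinds of bound can differ greatly even for finitely many alternatives [15].
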